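# Joint Adaptivity without Preconditioner Transmission: Near-Optimal Rounds for High-Dimensional Convex Federated Optimization in the $\ell_\infty$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Jointly adaptive federated methods precondition both the client and the server updates. In cross-device systems, clients should also keep no state and exchange no preconditioners. We show that, for convex objectives on a box, these restrictions cost at most logarithmic factors in communication rounds. Our method, DyAda, sends one vector in each direction, restarts every client from zero statistics, and uses only the average upload. Suppose the client objectives are $G$-Lipschitz in the $\ell_\infty$ norm and the domain is $[-D,D]^d$. With full participation and $dT^2$ local stochastic gradient steps of bounded second moment, DyAda has expected error $O(GD\log d\,\log T/T)$ after $T$ rounds, under arbitrary heterogeneity. Sampling $M$ clients per round adds $O(GD\sqrt{d/(MT)})$. In high dimension, these rates are optimal up to logarithms among methods whose queries stay in a bounded region, including methods with state and unlimited messages. In contrast, any method that broadcasts feasible models and uses nonnegative scalar local step sizes needs $\widetilde\Omega(d^{1/3})$ rounds for constant accuracy, whatever its server optimizer and number of local steps. The main new ingredient is a server average over all dyadic time scales, which lets diagonal AdaGrad accelerate in the $\ell_\infty$ geometry.

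## 1 Introduction

In federated learning, a server repeatedly sends a model to clients, lets them train on their own data, and combines the replies [2]. Adaptive optimizers can be placed on the server [3], on the clients [5], or on both sides. Cross-device clients cannot be expected to remember anything between rounds, so a shared preconditioner must be sent along with every model [4]. Lee, Sharma, Zaheer and Li [1] advocate dropping this transmission and restarting the local statistics from zero. Their method, FedAda$^2$, has the communication cost of FedAvg. In their experiments it matches the more expensive jointly adaptive methods and outperforms server-only adaptivity.

These experiments raise two theoretical questions. Can stateless clients that receive only the model compete with methods that may store and transmit anything? And does client-side adaptivity provide something that no server optimizer can replace? The analysis in [1] answers neither, since its stated rate matches that of server-only methods and its constants grow polynomially with the dimension.

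We answer both questions for convex problems in the $\ell_\infty$ geometry, which is closely associated with coordinatewise optimizers [29]. We bound only the $\ell_1$ norm of the gradients. The coordinates that carry a gradient may therefore change from client to client and from point to point, and no fixed diagonal scaling need be appropriate.

Our contributions are the following.

- We introduce DyAda. Its clients run zero-initialized AdaGrad with a fixed exponential proximal penalty. Its server runs optimistic AdaGrad and averages over dyadic time scales (Section 3).
- For convex Lipschitz objectives on a box and polynomially many local steps, we prove the rate $O(GD\log d\,\log T/T)$, plus a sampling term under partial participation. The result allows arbitrary heterogeneity and heavy-tailed noise (Theorem 4.1). It is optimal up to logarithms in high dimension among methods with bounded queries (Theorem 4.3).
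- We prove that scalar local steps started from feasible models require polynomially many rounds in $d$, where DyAda requires $O(\log d\,\log\log d)$ (Theorem 4.4).
- As a by-product, the server rule solves box-constrained $\ell_\infty$ regression at rate $\widetilde O(1/T)$ using only products with the matrix and its transpose (Corollary 4.5).

## 2 Related Work

**Adaptive Federated Optimization.** FedAdam and FedAdaGrad [3] adapt on the server, and Mime [4] transmits optimizer state to the clients. Cheng and Glasgow [6] prove benefits of local Adam with synchronized states and homogeneous data. AdaFed [7] uses a shared scalar step size and attains $\widetilde O(T^{-1/2})$ on Lipschitz convex problems. Restarting local preconditioners was proposed by Wang et al. [5]. They show that averaging the resulting displacements can converge to the wrong point, and they correct this by undoing the local scaling before the upload. Our clients upload a mean of raw gradients for the same reason.

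**Round Complexity of Convex Optimization.** In Euclidean geometry, the optimal rate for Lipschitz objectives is $1/T$ [8, 9]. Palenzuela et al. [10] attain this order with stateful federated clients, and Arjevani and Shamir [8] already suggest accelerating a sum of Moreau envelopes. On our problem class these guarantees give at best $GD\sqrt d/T$, because the box has Euclidean radius $D\sqrt d$. We know of no earlier guarantee for stateless, one-vector methods that avoids a polynomial factor in $d$ on this class.

**Acceleration in the $\ell_\infty$ Geometry.** Smoothness alone does not permit acceleration on a box: for $T\le d$, deterministic first-order methods have worst-case error $\Omega(LD^2/(T\log d))$ on $L$-smooth functions [12]. For $\ell_\infty$ regression, Sherman [13] overcame this barrier by area convexity; see also [14, 15]. His regularizer weights the primal coordinates by the current dual variable. A direct federated use of this coupling would require storing or exchanging additional coordinatewise information. We borrow the view of dual magnitudes as a local diagonal metric, but in our method this metric appears only in the proof.

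**Tools.** Our penalty is conjugate to the hyperbolic entropy of [16]. We use it for dual smoothing in the sense of [17], and related exponential penalties appear in [18]. The online learners are composite AdaGrad [19] and optimistic AdaGrad [20]. Acceleration through optimism and averaged query points, with negative Bregman terms paying for the regret, follows [21, 22]. Our dyadic average resembles a nested version of Lookahead [23], and inequalities between distant iterates also appear in [24]. The new step is to collect Bregman terms at every dyadic scale and use Rademacher–Menshov chaining to control AdaGrad's regret with them.

## 3 DyAda: Joint Adaptivity with Dyadic Averaging

We consider
$$
\min_{x\in\mathcal X} f(x),\qquad f=\sum_{i=1}^N\pi_iF_i,\qquad \mathcal X=[-D,D]^d,
$$
where $\pi$ is a probability vector. Fix a minimizer $x^*$ and write $f^*=f(x^*)$. Under *full participation*, the server receives the $\pi$-weighted average of all uploads. Under *partial participation*, it draws $M$ clients independently from $\pi$ in each round and receives their mean upload, counted with multiplicity. Scalar operations on vectors are coordinatewise.

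**Zero-Initialized Clients with an Exponential Penalty.** Given a model $x$ and a scalar $r>0$, client $i$ approximately minimizes $F_i(x+w)+\omega(w)$, where
$$
\omega(w)=r\varepsilon\sum_{j=1}^d\big(\cosh(w_j/r)-1\big).
$$
The exact solution satisfies $w=-r\operatorname{arcsinh}(g/\varepsilon)$ for some $g\in\partial F_i(x+w)$. Thus all coordinates with $|g_j|\ge\varepsilon$ move by the same amount, up to a logarithmic factor.

The client starts from $w_1=s_0=0$. For $k=1,\dots,K$, it draws a stochastic subgradient $g_k$ at $x+w_k$ and sets
$$
s_k=\sqrt{s_{k-1}^2+g_k^2},\qquad
w_{k+1}=\operatorname*{argmin}_{\|w\|_\infty\le\rho}\Big\{\langle g_k,w\rangle+\omega(w)+\sum_j\frac{s_{k,j}}{2\rho}(w_j-w_{k,j})^2\Big\}.\tag{CU}
$$
This minimization separates over coordinates. The client uploads $\frac1K\sum_kg_k$ and discards everything.

**Optimistic AdaGrad on the Server.** Let $\hat g_t$ be the average upload in round $t$. Starting from $\hat g_0=v_0=z_1=0$, the server computes
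$$
v_t=\sqrt{v_{t-1}^2+(\hat g_t-\hat g_{t-1})^2},\qquad
z_{t+1}=-D\operatorname{clip}_{[-1,1]}\Big(\frac{\hat g_t+\sum_{k=1}^t\hat g_k}{v_t}\Big),\tag{SU}
$$
with $0/0=0$.

**Dyadic Averaging.** The server works in stages of $S=2^J$ rounds. Let $A=S/16$, and let $\nu(t)$ be the largest $\ell$ such that $2^\ell$ divides $t$. The broadcast model is
$$
x_t=\frac{(A+t-1)\,x_{t-1}+z_t+\frac AJ\sum_{\ell=1}^{\nu(t)}x_{t-2^\ell}}{A+t+\frac AJ\,\nu(t)}\in\mathcal X.\tag{DA}
$$

Without the sum over $\ell$, this is a standard averaging rule for acceleration. Its analysis controls changes of the client gradients between consecutive rounds. Many small changes can still carry the gradients through many disjoint sets of coordinates, and AdaGrad pays for each set. The additional terms control changes over $2,4,8,\dots$ rounds as well, which limits this movement.

> **Algorithm 1: DyAda**
>
> **Require:** radius $D$, local steps $K$, constants $\varepsilon>0$ and $\Lambda\ge1$. Set $\hat x=0$.
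>
> For each stage $J=1,2,\dots$:
>
> 1. Set $S=2^J$, $A=S/16$, $r=640DJ/S$ and $\rho=r\Lambda$.
> 2. Set $x_0=\hat x$ and $\hat g_0=v_0=z_1=0$.
> 3. For $t=1,\dots,S$:
>    - Form $x_t$ by (DA) and broadcast it with the scalar $r$.
>    - Each participating client runs (CU) and uploads its mean gradient.
>    - Receive the average $\hat g_t$ and apply (SU).
> 4. Set $\hat x=x_S$.
>
> **Output:** after $T$ rounds in total, the point $\hat x$ of the last completed stage.

## 4 Convergence Analyses

The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Convexity).** Each $F_i:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 2 (Bounded Moment).** There are $p\in(1,2]$ and $G>0$ such that a query to client $i$ at any $y$ returns a fresh random vector $g$ with
$$
\mathbb Eg=:\nabla F_i(y)\in\partial F_i(y),\qquad \mathbb E\|g\|_1^p\le G^p.
$$

In particular, each $F_i$ is $G$-Lipschitz in the $\ell_\infty$ norm. The variance may be infinite when $p<2$. Set $\sigma=0$ under full participation. Otherwise set
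$$
\sigma=\min\Big\{G\sqrt d,\ \sum_j\Big(\sum_i\pi_iG_{ij}^2\Big)^{1/2}\Big\},\qquad G_{ij}=\sup_y\big|[\nabla F_i(y)]_j\big|.
$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $T\ge2$, and let $\Lambda\ge\max\{1,\operatorname{arcsinh}(G/\varepsilon)\}$. Put $a=D\Lambda\log T/T$. Then Algorithm 1 satisfies*
$$
\mathbb Ef(\hat x)-f^*\le C\Big[(\zeta+d\varepsilon)\,a+La^2+\frac{D\sigma}{\sqrt{MT}}+GD\Lambda\log T\,\Big(\frac dK\Big)^{1-1/p}\Big]
$$
*in each of the following cases.*

*(i) Without further assumptions, for $\zeta=G$ and $L=0$.*

*(ii) If $\|\nabla F_i(x)-\nabla F_i(y)\|_1\le L\|x-y\|_\infty$ for all $i,x,y$, for $\zeta=\sum_i\pi_i\|\nabla F_i(x^*)\|_1$.*

The proof is in Appendix B. Substituting into case (i) gives our main rate.

**Corollary 4.2.** *Under Assumptions 1 and 2, take $T\ge2$, $\varepsilon=G/d$, $\Lambda=\log(1+2d)$ and $K\ge dT^{p/(p-1)}$. Then*
$$
\mathbb Ef(\hat x)-f^*\le C\,GD\Big(\frac{\log(2d)\log T}{T}+\sqrt{\frac d{MT}}\Big).
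$$
*The second term is absent under full participation.*

For the lower bounds, a *general method* may be randomized, keep state on all clients, and send arbitrary messages. In each round, every participating client receives a message, makes at most $K$ adaptive queries for exact values and subgradients of its own objective, and replies. The output lies in $\mathcal X$. All hard instances below are convex and $G$-Lipschitz in the $\ell_\infty$ norm.

**Theorem 4.3.** *Consider any general method with $T$ rounds.*

*(i) Suppose its queries satisfy $\|y\|_\infty\le RD$, where $R\ge1$, and $d\ge CR^2T^3\log(2KT)$. Then its expected error is at least $cGD/T$ on some instance with two clients, even under full participation.*

*(ii) Suppose participation is partial and $\pi$ is accessible only through the sampled clients. Then its expected error is at least $cGD\min\{1,\sqrt{d/(MT)}\}$ on some instance.*

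We say that a general method has *scalar local steps* if each client starts the round at a broadcast point $y_1\in\mathcal X$ and its subsequent queries follow one of the two rules
$$
y_{k+1}=y_1-\sum_{l\le k}\alpha_{kl}\,g_l,\qquad\text{or}\qquad
y_{k+1}=\Pi_{\mathcal X}\Big(y_k-\sum_{l\le k}\alpha_{kl}\,g_l\Big).
$$
Here $g_l$ is the subgradient returned at $y_l$, the map $\Pi_{\mathcal X}$ is Euclidean projection, and the scalars $\alpha_{kl}\ge0$ may be chosen adaptively. This covers local SGD with momentum, norm clipping or adaptive scalar step sizes. In particular, it covers FedAvg, FedAdam and FedAdaGrad when their broadcast models are kept feasible. It does not cover control variates.

**Theorem 4.4.** *Let $d\ge CT^3\log(2T)$. Every $T$-round method with scalar local steps has expected error at least $GD/36$ on some instance with two fully participating clients. This holds for every $K$ and every server rule.*

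Theorem 4.4 is proved in Appendix A, and Theorem 4.3 in Appendix C.

**Discussion of the Bounds.** With the parameters of Corollary 4.2, DyAda's queries satisfy $R=O(\log(2d))$. For $p=2$ and $K=dT^2$, Theorem 4.3(i) therefore applies once $d\ge CT^3\log^3(2d)$. In this regime, client state and transmitted preconditioners can improve the worst-case error by at most a factor $O(\log d\,\log T)$ among methods with the same query budget and range. Under full participation, error below $GD/36$ takes $O(\log d\,\log\log d)$ rounds with DyAda and $\Omega((d/\log d)^{1/3})$ rounds with scalar local steps.

The local work is large. Some dependence on $d$ is expected, since deterministic methods need $\Omega(d)$ subgradients in total for constant accuracy on this class [11]. We do not claim that $dT^2$ local steps are necessary.

**Role of the Adaptivity Parameters.** The algorithm does not use $L$, $\zeta$ or $\sigma$, and it needs only a crude estimate of $G$. If $G_-\le G\le G_+$, one can take $\varepsilon=G_-/d$ and $\Lambda=\log(1+2dG_+/G_-)$. This changes only the logarithm in Corollary 4.2.

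**Blended and Memory-Efficient Clients.** The proof uses (CU) only through the regret bound (4) in Lemma B.2. Each client may substitute any online learner on $[-\rho,\rho]^d$ that satisfies this bound, in the spirit of the blended optimization of [1]. For $p=2$, the lemma also permits replacing the vector $s_k$ by a single scalar.

**Extension to $\ell_\infty$ Regression.** The server analysis also applies outside federated learning.

**Corollary 4.5.** *Let $f(x)=\max_{k\le n}(Bx-b)_k$, where $n\ge2$ and every row of $B$ has $\ell_1$ norm at most $G$. Given $G$ and $T\ge2$, a deterministic algorithm finds $\hat x\in\mathcal X$ with*
$$
f(\hat x)-\min_{\mathcal X}f\le C\,GD\log n\,\log T/T,
$$
*accessing $B$ only through $T$ products with $B$ and $T$ products with $B^\top$.*

The area-convex method of [15] saves the factor $\log T$, but it also requires products with the entrywise absolute value $|B|$ and its transpose.

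## 5 Conclusion and Future Work

For high-dimensional convex problems on a box, and with enough local computation, joint adaptivity is nearly round-optimal at the communication cost of FedAvg and without client state. Scalar local steps from feasible models cannot achieve a comparable guarantee with any server optimizer. Our results concern DyAda and do not establish these rates for FedAda$^2$ itself. The optimal amount of local work, the necessity of the logarithms, and extensions to nonconvex objectives remain open. We have not optimized constants or evaluated the method empirically.

## Appendix A. Necessity of Client-Side Adaptivity

We start from the random chain used in lower bounds for parallel optimization [25, 26]. We add a coordinate on which the two clients disagree. Scalar steps move so quickly in this coordinate that a client enters an uninformative region before it can advance along the chain.

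Rescale to $D=1$. Take $n$ disjoint blocks of $b=\lfloor(d-1)/n\rfloor$ coordinates, and call one remaining coordinate $x^{(0)}$. Draw independent uniform sign vectors $\chi_1,\dots,\chi_n\in\{\pm1\}^b$. Define
$$
\lambda_k(x)=\frac1b\langle\chi_k,x_{\text{block }k}\rangle,\qquad \gamma=\frac1{4n}.
$$
If $y$ is independent of $\chi_k$ and $\|y\|_\infty\le R$, Hoeffding's inequality gives
$$
\mathbb P\big(|\lambda_k(y)|\ge\gamma/4\big)\le2\exp\big(-b\gamma^2/(32R^2)\big).\tag{1}
$$

**Proof of Theorem 4.4.** Let $n=T+1$ and $\varphi_t(x)=\max_{k\le t}\{\lambda_k(x)-k\gamma\}$. Give equal weights to
$$
F_\pm(x)=\max\big\{\varphi_n(x)\pm8x^{(0)},\ \pm4x^{(0)}-2\big\}.
$$
Both functions are convex and $9$-Lipschitz. The oracle returns the gradient of the first active affine piece in a fixed order. We have $f\ge\varphi_n$. Setting $x^{(0)}=0$ and block $k$ equal to $-\chi_k$ shows that $f^*\le-1$.

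Consider a query $y$ of client $\pm$, started from $x\in\mathcal X$. Let $\alpha$ be the sum of the coefficients used to form $y$. For the projected rule, sum over all steps so far. Every subgradient satisfies $\pm g^{(0)}\ge4$, and its other entries have magnitude at most $1/b$. Under either rule, therefore,
$$
|\lambda_k(y)-\lambda_k(x)|\le\alpha/b\qquad\text{for all }k.
$$

*Case $\alpha\ge1/2$.* The first branch of $F_\pm(y)$ minus the second equals $\varphi_n(y)\pm4y^{(0)}+2$. Without projection, $\pm y^{(0)}\le1-4\alpha$ and $\varphi_n(y)\le1+\alpha$, so this difference is at most $7-15\alpha<0$. With projection, $\pm y^{(0)}=-1$ and $\varphi_n(y)\le1$, so it is at most $-1$. Only the second branch is active, and the answer is unchanged if $\varphi_n$ is replaced by any $\varphi_t$.

*Case $\alpha<1/2$.* Suppose that $|\lambda_k(x)|<\gamma/4$ for all $k\ge t$. The dimension assumption gives $1/(2b)\le\gamma/4$, so $|\lambda_k(y)|<\gamma/2$ for these $k$. Every piece with $k>t$ is then strictly below piece $t$ at $y$. The answer is again unchanged if $\varphi_n$ is replaced by $\varphi_t$.

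Now run the method, with the same internal randomness, against the oracle that uses $\varphi_t$ in round $t$. In this truncated run, the broadcasts of round $t$ are independent of $\chi_t,\dots,\chi_n$, and the output $\hat x$ is independent of $\chi_n$. Apply (1) with $R=1$ and take a union bound over at most $2Tn+1$ events. With probability at least $1/2$, every broadcast $x$ of every round $t$ satisfies $|\lambda_k(x)|<\gamma/4$ for all $k\ge t$, and also $|\lambda_n(\hat x)|<\gamma/4$.

On this event, the two cases show by induction over the queries that the true and truncated runs coincide. Hence
$$
f(\hat x)\ge-\gamma/4-n\gamma\ge-1/2.
$$
The expected error is at least $1/4$, so the same holds for some fixed choice of signs. Rescaling the objectives by $G/9$ completes the proof. $\square$

## Appendix B. Detailed Proofs

We first analyze the clients and then the server. Fix a stage, and write $\kappa=(d/K)^{1-1/p}$.

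### B.1 The Smoothed Client Objectives

For $a\in\mathbb R$, let $\theta_a=\operatorname{arcsinh}(a/\varepsilon)$ and define
$$
\psi(a)=a\theta_a-\sqrt{a^2+\varepsilon^2}+\varepsilon,\qquad
q(a)=\sqrt{\varepsilon/2}\,\big(e^{\theta_a/2},e^{-\theta_a/2}\big)\in\mathbb R^2.
$$
The function $\psi$ is even and convex, with $\psi'(a)=\theta_a$ and $0\le\psi(a)\le a\theta_a$. Its conjugate is $\psi^*(\theta)=\varepsilon(\cosh\theta-1)$. Since $a=q_1(a)^2-q_2(a)^2$, we have
$$
|a|\le\|q(a)\|^2\le|a|+\varepsilon,\qquad
|a-b|\le\|q(a)-q(b)\|\big(\|q(a)\|+\|q(b)\|\big).\tag{2}
$$

For vectors, write $\psi(g)=\sum_j\psi(g_j)$ and $q(g)=(q(g_j))_j\in\mathbb R^{2d}$. With $F_i^*$ the convex conjugate of $F_i$, define
$$
Q_{i,x}(g)=\langle g,x\rangle-F_i^*(g)-r\psi(g),\qquad
\Phi_i(x)=\max_gQ_{i,x}(g),\qquad
\delta_{i,x}(g)=\Phi_i(x)-Q_{i,x}(g).
$$
The maximum is attained because $F_i^*$ is lower semicontinuous and has a nonempty bounded domain.

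**Lemma B.1.** *The following hold for all $x,x',w\in\mathbb R^d$ and $g,g'\in\operatorname{dom}F_i^*$.*

*(a) $\Phi_i(x)\le F_i(x+w)+\omega(w)$. In particular, $\Phi_i\le F_i$.*

*(b) $Q_{i,x}(\nabla F_i(x))\ge F_i(x)-\rho\|\nabla F_i(x)\|_1$.*

*(c) $\Phi_i(x')\ge\Phi_i(x)+\langle g,x'-x\rangle-\delta_{i,x}(g)$.*

*(d) $\Phi_i(x')\ge\Phi_i(x)+\langle g,x'-x\rangle+\frac r2\|q(g)-q(g')\|^2-\delta_{i,x}(g)-\delta_{i,x'}(g')$.*

*Proof.* For (a), add the Fenchel–Young inequalities $F_i(x+w)\ge\langle g,x+w\rangle-F_i^*(g)$ and $\omega(w)\ge-\langle g,w\rangle-r\psi(g)$, then maximize over $g$.

For (b), the left side equals $F_i(x)-r\psi(\nabla F_i(x))$, and $\psi(a)\le\Lambda|a|$ whenever $|a|\le G$.

Part (c) is the inequality $\Phi_i(x')\ge Q_{i,x'}(g)$.

For (d), note that $e^s-1-s\ge(e^{s/2}-1)^2$ for all real $s$, since this is equivalent to $e^{s/2}\ge1+s/2$. Applying it to both exponentials in $\psi^*$ gives, for scalars $a,b$,
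$$
\psi(a)-\psi(b)-\psi'(b)(a-b)=\psi^*(\theta_b)-\psi^*(\theta_a)-a(\theta_b-\theta_a)\ge\|q(a)-q(b)\|^2.
$$
Let $g^\circ$ maximize $Q_{i,x'}$. Then $x'-r\nabla\psi(g^\circ)\in\partial F_i^*(g^\circ)$, so for every $g$,
$$
\Phi_i(x')-Q_{i,x'}(g)\ge r\big[\psi(g)-\psi(g^\circ)-\langle\nabla\psi(g^\circ),g-g^\circ\rangle\big]\ge r\|q(g)-q(g^\circ)\|^2.\tag{3}
$$
Add (3) for $g$ and for $g'$. The sum of the right sides is at least $\frac r2\|q(g)-q(g')\|^2$. Substituting $Q_{i,x'}(g)=\Phi_i(x)-\delta_{i,x}(g)+\langle g,x'-x\rangle$ proves (d). $\square$

**Lemma B.2.** *Let client $i$ run (CU) at $x$. Put*
$$
y_k=x+w_k,\qquad \hat g=\frac1K\sum_kg_k,\qquad \tilde g=\frac1K\sum_k\nabla F_i(y_k).
$$
*Then $\mathbb E(\hat g-\tilde g)=0$, and*
$$
\mathbb E\|\hat g-\tilde g\|_1\le4G\kappa,\qquad \mathbb E\,\delta_{i,x}(\tilde g)\le7\rho G\kappa.
$$
*For $p=2$, the same holds if every $s_{k,j}$ is replaced by $(\sum_{l\le k}\|g_l\|_2^2/d)^{1/2}$.*

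*Proof.* The vectors $g_k-\nabla F_i(y_k)$ are martingale differences, and $\mathbb E\|g_k-\nabla F_i(y_k)\|_p^p\le(2G)^p$. For real martingale differences and $1\le p\le2$, the von Bahr–Esseen inequality [28] states that $\mathbb E|\sum_kX_k|^p\le2\sum_k\mathbb E|X_k|^p$. Applying it in each coordinate and using Hölder's inequality gives
$$
\mathbb E\|\hat g-\tilde g\|_1\le d^{1-1/p}\big(2K(2G)^p\big)^{1/p}/K\le4G\kappa.
$$

Next we show that
$$
\mathrm{Reg}:=\max_{\|u\|_\infty\le\rho}\sum_{k=1}^K\big[\langle g_k,w_k-u\rangle+\omega(w_k)-\omega(u)\big]
\quad\text{satisfies}\quad \mathbb E\,\mathrm{Reg}\le3\rho GK\kappa.\tag{4}
$$
Work in one coordinate. Optimality in (CU), followed by Young's inequality, gives
$$
g_k(w_k-u)+\omega(w_{k+1})-\omega(u)\le\frac{s_k}{2\rho}\big[(w_k-u)^2-(w_{k+1}-u)^2\big]+\frac{\rho g_k^2}{2s_k}.
$$
The first terms on the right sum to at most $2\rho s_K$. The second terms sum to at most $\rho s_K$, because $g_k^2/(2s_k)\le s_k-s_{k-1}$. Since $\omega(w_1)=0\le\omega(w_{K+1})$, we obtain $\mathrm{Reg}\le3\rho\sum_js_{K,j}$. Finally,
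$$
\sum_js_{K,j}\le\sum_j\Big(\sum_k|g_{k,j}|^p\Big)^{1/p}\le d^{1-1/p}\Big(\sum_k\|g_k\|_1^p\Big)^{1/p},
$$
and Jensen's inequality gives (4). For the scalar accumulator, sum the one-step inequality over coordinates first. The same calculation gives $\mathrm{Reg}\le3\rho(d\sum_k\|g_k\|_2^2)^{1/2}$, which implies (4) when $p=2$.

Now take $u=-r\operatorname{arcsinh}(\tilde g/\varepsilon)$. Then $\|u\|_\infty\le\rho$ and $-r\psi(\tilde g)=\langle\tilde g,u\rangle+\omega(u)$. Convexity of $F_i^*$ gives
$$
Q_{i,x}(\tilde g)\ge\frac1K\sum_k\big[F_i(y_k)-\langle\nabla F_i(y_k),w_k\rangle\big]+\langle\tilde g,u\rangle+\omega(u).
$$
Lemma B.1(a) gives $\Phi_i(x)\le\frac1K\sum_k[F_i(y_k)+\omega(w_k)]$. Subtracting,
$$
\delta_{i,x}(\tilde g)\le\frac{\mathrm{Reg}}K+\frac1K\sum_k\langle\nabla F_i(y_k)-g_k,w_k\rangle+\rho\|\hat g-\tilde g\|_1.
$$
The middle term has mean zero, and the claim follows. $\square$

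### B.2 One Stage of the Server

The next lemma is the standard optimistic AdaGrad bound.

**Lemma B.3.** *For any $\hat g_1,\dots,\hat g_S$ and $u\in\mathcal X$, rule (SU) satisfies*
$$
\sum_{t=1}^S\langle\hat g_t,z_t-u\rangle\le4D\sum_jv_{S,j}.
$$

*Proof.* It suffices to treat one coordinate with $D=1$. Put $\Gamma_t=\sum_{k\le t}\hat g_k$ and $c_t=\hat g_t-\hat g_{t-1}$. The point $z_t$ minimizes $(\Gamma_t-c_t)z+v_{t-1}z^2/2$ over $[-1,1]$. Within this proof, set $z_{S+1}=u$. Strong convexity gives
$$
\Gamma_t(z_t-z_{t+1})\le\frac{v_{t-1}}2(z_{t+1}^2-z_t^2)+\Big[c_t(z_t-z_{t+1})-\frac{v_{t-1}}2(z_{t+1}-z_t)^2\Big].
$$
The left sides sum to the regret. The first terms on the right sum to at most $v_S/2$. Since $|z_{t+1}-z_t|\le2$, the bracket is at most
$$
c_t^2/(2v_t)+2(v_t-v_{t-1})\le3(v_t-v_{t-1}).
$$
Summing proves the lemma. $\square$

The following deterministic statement is the core of the analysis.

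**Proposition B.4.** *Run one stage of (SU) and (DA) with arbitrary inputs $\hat g_t$, and let $r=640DJ/S$. Fix $u\in\mathcal X$ and $\Phi:\mathcal X\to\mathbb R$. Suppose that for $t=0,\dots,S$ there are vectors $\bar g_t\in\mathbb R^d$, numbers $\delta_t\ge0$, and elements $q_{t,j}$ of a Hilbert space with the following properties. Writing $h(a,b)^2=\sum_j\|q_{a,j}-q_{b,j}\|^2$, for all $0\le a<b\le S$ and all $j$,*

- *(P1) $\Phi(u)\ge\Phi(x_b)+\langle\bar g_b,u-x_b\rangle-\delta_b$;*
- *(P2) $\Phi(x_a)\ge\Phi(x_b)+\langle\bar g_b,x_a-x_b\rangle+\frac r2h(a,b)^2-\delta_a-\delta_b$;*
- *(P3) $|\bar g_{0,j}|\le\|q_{0,j}\|^2$ and $|\bar g_{a,j}-\bar g_{b,j}|\le\|q_{a,j}-q_{b,j}\|(\|q_{a,j}\|+\|q_{b,j}\|)$.*

*Put $e_t=\hat g_t-\bar g_t$, $m_0=\sum_j\|q_{0,j}\|^2$ and $\mathcal N=\sum_j(\sum_{t=1}^Se_{t,j}^2)^{1/2}$. Then*
$$
\Phi(x_S)\le\frac89\Phi(u)+\frac19\big(\Phi(x_0)+\delta_0\big)+\frac{8D(m_0+\mathcal N)}S+3\sum_{t=1}^S\delta_t-\frac8{9S}\sum_{t=1}^S\langle e_t,z_t-u\rangle.
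$$

*Proof.* For $0\le\ell\le J$, define the squared variation at scale $2^\ell$ by
$$
H_{\ell,j}=\sum_{k=1}^{S/2^\ell}\big\|q_{k2^\ell,j}-q_{(k-1)2^\ell,j}\big\|^2,\qquad H_\ell=\sum_jH_{\ell,j}.
$$
Set $W=H_0+\frac1J\sum_{\ell=1}^JH_\ell$.

*Step 1: averaging controls the variation at all scales.* For each $b=t\in\{1,\dots,S\}$, add the following inequalities:

- (P1), with weight $1$;
- (P2) for $a=t-1$, with weight $A+t-1$;
- (P2) for $a=t-2^\ell$, with weight $A/J$, for each $1\le\ell\le\nu(t)$.

By (DA), the inner products combine to $\langle\bar g_t,u-z_t\rangle$. When we sum over $t$, the function values telescope separately at each scale. The total weight on $\delta_0$ is $2A$. For $t\ge1$, the total weight on $\delta_t$ is at most $1+(A+t-1)+(A+t)+2A\le3S$. Therefore
$$
(S+2A)\Phi(x_S)-S\Phi(u)-2A\Phi(x_0)+\frac{rA}2W\le\sum_{t=1}^S\langle\bar g_t,z_t-u\rangle+2A\delta_0+3S\sum_{t=1}^S\delta_t.\tag{5}
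$$

*Step 2: chaining.* For $t\le S$, the binary expansion of $t$ partitions $(0,t]$ into dyadic intervals, with at most one of each length. Hence
$$
\mu_j:=\max_{0\le t\le S}\|q_{t,j}\|\le\|q_{0,j}\|+\sum_{\ell=0}^J\sqrt{H_{\ell,j}}.
$$
We have $H_0\le W$, and Cauchy–Schwarz gives $\sum_{\ell\ge1}\sqrt{H_\ell}\le J\sqrt W$. By Minkowski's inequality,
$$
\|\mu\|_2\le\sqrt{m_0}+\sum_{\ell=0}^J\sqrt{H_\ell}\le\sqrt{m_0}+2J\sqrt W.
$$
Using (P3), we obtain
$$
\sum_j\Big(\sum_{t=1}^S(\bar g_{t,j}-\bar g_{t-1,j})^2\Big)^{1/2}\le2\sum_j\mu_j\sqrt{H_{0,j}}\le2\|\mu\|_2\sqrt W\le m_0+5JW.\tag{6}
$$

*Step 3: cancellation.* Since $\hat g_0=0$ and $\|\bar g_0\|_1\le m_0$, the triangle inequality and (6) give
$$
\sum_jv_{S,j}\le2m_0+5JW+2\mathcal N.
$$
Lemma B.3 now yields
$$
\sum_t\langle\bar g_t,z_t-u\rangle\le8D(m_0+\mathcal N)+20DJW-\sum_t\langle e_t,z_t-u\rangle.
$$
Our parameters satisfy $rA/2=20DJ$, so the terms containing $W$ cancel in (5). Divide by $S+2A=9S/8$ to finish. $\square$

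### B.3 Proof of Theorem 4.1

Write $m(x)=\sum_i\pi_i\|\nabla F_i(x)\|_1$ and $\Delta(x)=f(x)-f^*$. In both cases of the theorem,
$$
m(x)\le\zeta+\sqrt{2L\Delta(x)}\qquad\text{for all }x\in\mathcal X.\tag{7}
$$
This is immediate in case (i). In case (ii), convexity and smoothness give the standard inequality
$$
\|\nabla F_i(x)-\nabla F_i(x^*)\|_1^2\le2L\big[F_i(x)-F_i(x^*)-\langle\nabla F_i(x^*),x-x^*\rangle\big].
$$
Averaging over $i$ and using $\langle\nabla f(x^*),x-x^*\rangle\ge0$ gives (7).

**Verifying the hypotheses of Proposition B.4.** Fix a stage. For the analysis, let every client run (CU) in every round, and draw the cohort independently of these runs. This does not change the distribution of the iterates. For $t\ge1$, let $\tilde g_{i,t}$ be the vector $\tilde g$ of Lemma B.2 for client $i$ at $x_t$. Let $\tilde g_{i,0}=\nabla F_i(x_0)$. Define
$$
\Phi=\sum_i\pi_i\Phi_i,\qquad
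\bar g_t=\sum_i\pi_i\tilde g_{i,t},\qquad
\delta_t=\sum_i\pi_i\delta_{i,x_t}(\tilde g_{i,t}),\qquad
q_{t,j}=\big(\sqrt{\pi_i}\,q(\tilde g_{i,t,j})\big)_{i\le N}.
$$
Take $u=x^*$. Properties (P1) and (P2) follow by averaging Lemma B.1(c) and (d). Property (P3) follows from (2) and Cauchy–Schwarz. Lemma B.1(a), (b) and (2) also give
$$
f-\rho m\le\Phi\le f,\qquad \delta_0\le\rho\,m(x_0),\qquad m_0\le m(x_0)+d\varepsilon.
$$

**Noise terms.** Write $e_t=\xi_t+\eta_t$. Here $\xi_t$ is the cohort mean of the $\tilde g_{i,t}$ minus $\bar g_t$, and $\eta_t$ is the cohort mean of the differences between the uploads and the $\tilde g_{i,t}$. Both have mean zero given the earlier rounds, so $\mathbb E\langle e_t,z_t-x^*\rangle=0$.

Under full participation, $\xi_t=0$. Otherwise $\mathbb E\xi_{t,j}^2\le\frac1M\mathbb E\sum_i\pi_i\tilde g_{i,t,j}^2$, and hence
$$
\mathbb E\sum_j\Big(\sum_t\xi_{t,j}^2\Big)^{1/2}\le\sum_j\Big(\sum_t\mathbb E\xi_{t,j}^2\Big)^{1/2}\le\sigma\sqrt{S/M}.
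$$
For the first expression in the definition of $\sigma$, the last step uses Cauchy–Schwarz and $\|\tilde g_{i,t}\|_2\le G$. For the second, it uses $|\tilde g_{i,t,j}|\le G_{ij}$.

The contribution of $\eta$ to $\mathcal N$ is at most $\sum_t\|\eta_t\|_1$. Lemma B.2 therefore gives
$$
\mathbb E\mathcal N\le\sigma\sqrt{S/M}+4SG\kappa,\qquad \mathbb E\sum_{t=1}^S\delta_t\le7S\rho G\kappa.
$$

**Recursion over stages.** We have $8D/S\le\rho$ and $S\rho=640DJ\Lambda$. Proposition B.4 implies
$$
\mathbb E\Delta(x_S)\le\frac19\mathbb E\Delta(x_0)+\rho\,\mathbb E\big[m(x_S)+2m(x_0)+d\varepsilon\big]+\frac{8D\sigma}{\sqrt{MS}}+C\,GDJ\Lambda\kappa.
$$
By (7) and Young's inequality,
$$
\rho\big[m(x_S)+2m(x_0)\big]\le3\rho\zeta+50L\rho^2+\frac{\Delta(x_S)+\Delta(x_0)}{20}.
$$
Let $\Delta_J$ be the expected error after stage $J$. Since $(\frac19+\frac1{20})/\frac{19}{20}<\frac15$, we obtain $\Delta_J\le\Delta_{J-1}/5+CE_J$, where
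$$
E_J=(\zeta+d\varepsilon)\frac{DJ\Lambda}{2^J}+L\Big(\frac{DJ\Lambda}{2^J}\Big)^2+\frac{D\sigma}{\sqrt{M2^J}}+GDJ\Lambda\kappa.
$$
Initially $\Delta_0\le D\,m(0)$, so (7) gives $\Delta_0\le2D\zeta+2LD^2\le CE_1$. Also $E_{J-1}\le4E_J$ for $J\ge2$. Unrolling the recursion gives a geometric series with ratio $4/5$, so $\Delta_J\le CE_J$.

The last stage completed within $T$ rounds satisfies $T/4\le2^J\le T$. This proves the theorem. $\square$

### B.4 Proof of Corollary 4.5

In each stage, run the server with $\hat g_t=\nabla\Phi(x_t)$, where
$$
\Phi(x)=rG\log\sum_{k=1}^n\exp\Big(\frac{(Bx-b)_k}{rG}\Big).
$$
Then $f\le\Phi\le f+rG\log n$. The gradient is $B^\top P(x)$, where $P(x)$ is the corresponding softmax probability vector. It costs one product with $B$ and one with $B^\top$.

Take $\bar g_t=\nabla\Phi(x_t)$, $\delta_t=0$ and
$$
q_{t,j}=\Big(\sqrt{|B_{kj}|\,P_k(x_t)}\Big)_{k\le n}.
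$$
Property (P1) is convexity, (P3) follows from Cauchy–Schwarz, and $m_0\le G$. For (P2),
$$
\begin{aligned}
\Phi(x_a)-\Phi(x_b)-\langle\bar g_b,x_a-x_b\rangle
&=rG\,\mathrm{KL}\big(P(x_b)\,\|\,P(x_a)\big)\\
&\ge rG\,\big\|\sqrt{P(x_a)}-\sqrt{P(x_b)}\big\|_2^2\ \ge\ r\,h(a,b)^2.
\end{aligned}
$$
The last step uses the bound on the row norms of $B$. Proposition B.4 gives
$$
\Delta_J\le\Delta_{J-1}/9+rG\log n+8GD/S.
$$
Since $\Delta_0\le GD$ and $r=640DJ/2^J$, unrolling as above proves the corollary. $\square$

## Appendix C. Lower Bounds for General Methods

We prove Theorem 4.3 after rescaling to $G=D=1$. Part (i) adapts the alternating chains of [8, 27] to the box. Part (ii) is the usual Assouad argument.

**Proof of (i).** Use the blocks of Appendix A with $n=2T+2$, and set $\lambda_0\equiv1$. Give equal weights to
$$
F_1=\frac1n\sum_{k\text{ odd}}\big(|\lambda_k-\lambda_{k-1}|-\gamma\big)_+,\qquad
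F_2=\frac1n\sum_{k\text{ even}}\big(|\lambda_k-\lambda_{k-1}|-\gamma\big)_+,
$$
where $1\le k\le n$. Both functions are convex and $1$-Lipschitz. The oracle differentiates term by term, with a fixed convention at the kinks. Setting block $k$ equal to $\chi_k$ shows that $f^*=0$. If $|\lambda_n(x)|<\gamma/4$, the triangle inequality gives
$$
f(x)\ge\frac{1-\gamma/4-n\gamma}{2n}\ge\frac1{4n}.
$$

Consider the truncated run in which the oracle keeps only the terms $k\le2t$ in round $t$. Conditional on the method's randomness, the following hold in that round.

- The queries of client 1 depend only on $\chi_1,\dots,\chi_{2t-1}$. Its deleted terms involve only $\chi_{2t},\dots,\chi_n$.
- The queries of client 2 depend only on $\chi_1,\dots,\chi_{2t}$. Its deleted terms involve only $\chi_{2t+1},\dots,\chi_n$.

The output of this run is independent of $\chi_n$.

Apply (1) with a union bound over at most $2KTn+1$ events. With probability at least $1/2$, every deleted term vanishes in a neighborhood of the corresponding query, and $|\lambda_n(\hat x)|<\gamma/4$. On this event the true and truncated runs coincide. The expected error is therefore at least $1/(8n)$ for some fixed choice of signs. $\square$

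**Proof of (ii).** Draw $\chi\in\{\pm1\}^d$ uniformly, and let $\beta=\frac14\min\{1,\sqrt{d/(MT)}\}$. For each $j$, introduce two clients with objectives $\pm x_j$ and weights $(1\pm\beta\chi_j)/(2d)$. Then
$$
f(x)-f^*=\frac\beta d\sum_j(1+\chi_jx_j).
$$
The method learns about $\chi$ only through the $MT$ sampled clients. Flipping $\chi_j$ changes their joint law by a KL divergence of
$$
MT\,\frac\beta d\log\frac{1+\beta}{1-\beta}\le\frac{3MT\beta^2}d\le\frac3{16}.
$$
By Pinsker's inequality, the total variation distance is below $1/2$. Since $|\hat x_j|\le1$, it follows that $\mathbb E[\chi_j\hat x_j]\ge-1/2$ for every $j$. The expected error is thus at least $\beta/2$ for some $\chi$. $\square$
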